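# Near-Optimal Resolvent Complexity for Splitting with a Block Diagonal Monotone Operator

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, how often a splitting method must evaluate the resolvent of $A$ in order to solve $0\in A(x)+B(x)$ in $\mathbb R^m$, when both operators are maximal monotone and $A$ is block diagonal with blocks of size at most a fixed $d$. Given a bound $R$ on the norm of a primal-dual solution, a deterministic method reaches residual $\varepsilon\le R$ with $O\big(d\,(R/\varepsilon)^{(d-1)/(d+1)}\log^4(2mR/\varepsilon)\big)$ evaluations. Every finite block size thus lowers the exponent in the usual bound $O(R/\varepsilon)$. Only evaluations for $A$ are charged: the method may evaluate the resolvent of $B$ about $m$ times as often, and it solves auxiliary convex programs exactly. For every $d\ge2$ we show that the exponent is optimal, using problems with polynomially many blocks and a nonlinear $B$. This lower bound holds even for randomized methods that know $B$ and choose a new proximal parameter for each block at each evaluation.

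## 1 Introduction

Our subject is the number of resolvent evaluations needed to solve

$$0\in A(x)+B(x),\qquad A=A_1\times\cdots\times A_n. \tag{1}$$

Here $A_i$ is a maximal monotone operator on $\mathbb R^{d_i}$ with $d_i\le d$, and $B$ is an arbitrary maximal monotone operator on $\mathbb R^m$, where $m=d_1+\dots+d_n$. This is the usual setting of decomposition: $A$ describes many small subsystems, and $B$ couples them. One evaluation of $(I+A)^{-1}$ is one round in which every subsystem answers one query.

Following Eckstein and Svaiter [3], we work with the extended solution set

$$S_{\rm e}(A,B)=\{(x,w)\mid w\in B(x),\ -w\in A(x)\},$$

and we assume that it has an element of norm at most a known number $R$. We call $(x,w)$ an *$\varepsilon$-solution* if $(x,w)$ is within distance $\varepsilon$ of $\operatorname{Gph}(B)$ and $(x,-w)$ is within distance $\varepsilon$ of $\operatorname{Gph}(A)$.

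*Fixed point methods* give bounds that do not involve the dimension. Douglas-Rachford splitting [9] finds an $\varepsilon$-solution with $O((R/\varepsilon)^2)$ evaluations [1]. Halpern's iteration lowers this to $O(R/\varepsilon)$ [16, 8], an order that is optimal for general nonexpansive maps in high dimension [15]. These bounds gain nothing from the block structure.

*Cutting plane methods* give bounds that are logarithmic in $1/\varepsilon$ but at least linear in $m$. See [12] for variational inequalities and [17] for a recent version that uses resolvents.

*Methods for decomposable convex minimization* do exploit small blocks. Hochbaum and Shanthikumar [6] treat scalar blocks under linear constraints, with bounds that are polynomial in $n$ and in the subdeterminants of the constraint matrix. The work closest to ours is that of Dong et al. [2] and Ghadiri et al. [5], who minimize a sum of Lipschitz convex functions with $O(m\log(m/\varepsilon))$ calls to individual subgradient oracles. These calls are made one after another, so the resulting bound on rounds is again linear in $m$.

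We show that, for fixed $d$ and up to powers of $\log(2mR/\varepsilon)$, the worst-case number of evaluations of the resolvent of $A$ is

$$(R/\varepsilon)^{\alpha},\qquad \alpha=\frac{d-1}{d+1}. \tag{2}$$

Proposition 6 is the upper bound and Proposition 7 the lower bound. Apart from logarithms, the best accuracy that $T$ evaluations can guarantee is therefore $RT^{-3}$ for $d=2$ and $RT^{-2}$ for $d=3$. The familiar $RT^{-1}$ is only the limit as $d\to\infty$. For $d=1$, polylogarithmically many evaluations suffice. No smoothness, strong monotonicity or error bound is assumed. We know of no earlier bound for (1) that combines an exponent below one with polylogarithmic dependence on $m$.

The starting point is the observation of [3] that one graph point of each operator yields an affine inequality valid on $S_{\rm e}(A,B)$. We cut this inequality into one piece per block and retain all the pieces. Section 2 sets up an abstract scheme for using such pieces. Section 3 constructs them. It also shows that sampling each block along about $h^{-(d-1)}$ rays reduces the error of the resulting model by a factor $h^2$. Section 4 proves that about $h^2R/\varepsilon$ further evaluations then suffice. Balancing the two costs gives (2).

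Section 5 proves the lower bound. A principal aim of [3] was to let the proximal parameter change between iterations and between operators. Our lower bound allows this freedom, while our upper bound always uses the parameter $1$. For the cost measured here, varying the parameter therefore does not change the exponent. Section 6 treats sums of many operators, and pairs in which both operators are block diagonal.

These results concern information rather than running time. The method evaluates the resolvent of $B$ much more often than that of $A$, and each step solves an explicit convex program, which we assume is done exactly. The lower bound uses general monotone blocks and a nonlinear $B$. We do not claim that (2) remains optimal for subdifferentials or for linear coupling.

## 2 A generic inscribed ellipsoid framework

Let $U$ denote the closed Euclidean unit ball of the appropriate dimension. For $i=0,\dots,n$, let $K_i\subseteq\bar\rho\,U\subset\mathbb R^{\nu_i}$ be closed and convex, and let $\omega_i>0$ be a weight. Let $P$ be a closed convex set of points $p=(p_0,\dots,p_n)$, let $y_1,\dots,y_n$ be affine vector functions of $p$, and let $\kappa>0$.

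A *configuration* is a point $p\in P$ together with symmetric positive definite matrices $E_i$ such that $p_i+E_iU\subseteq K_i$ for all $i$. Its *cost* is

$$\kappa\sum_{i=1}^n\|y_i(p)\|^2+\sum_{i=0}^n\omega_i\log\frac{\bar\rho^{\,\nu_i}}{\det E_i}. \tag{3}$$

The configurations form a convex set, on which every term of (3) is convex and nonnegative. The sublevel sets are compact, so if there is any configuration, there is a cheapest one.

**Algorithm 1 (Generic inscribed ellipsoid framework)** *Given the objects above, repeat for $k=1,2,\dots$, as long as a configuration exists:*

1. *Find a cheapest configuration. Call its point $p^k$ and its cost $\Psi_k$.*
2. *Replace each $K_i$ by a closed convex subset, and each $\omega_i$ by a number at least as large. Let $I_k$ be the set of $i$ for which $p_i^k$ is not interior to the new $K_i$.*

Keeping one outer approximation per block is an idea of [2], and fixed block weights appear in [5]. The next estimate underlies the inscribed ellipsoid method of Tarasov, Khachiyan and Erlikh [19]. We include a proof because we need the position of the center.

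**Lemma 1** *Suppose the center of one ellipsoid is not interior to a second ellipsoid. Then their convex hull contains an ellipsoid, centered at the midpoint of their centers, whose volume is at least $\sqrt{9/8}$ times the geometric mean of their volumes.*

**Proof.** After an affine change of variables, the ellipsoids are $-c+SU$ and $c+S^{-1}U$, with $S$ diagonal and positive. The hypothesis says $\|2Sc\|\ge1$. The hull contains $\frac12(S+S^{-1})U$. If $\|c\|^2<1/8$, some entry of $S$ exceeds $\sqrt2$, and so $\det\frac12(S+S^{-1})\ge\sqrt{9/8}$.

Otherwise, let $H$ be the support function of the hull. We have $H(y)+\langle c,y\rangle\ge\|Sy\|$ and $H(y)-\langle c,y\rangle\ge\|S^{-1}y\|$. Multiplying gives $H(y)^2\ge\|y\|^2+\langle c,y\rangle^2$. Hence the hull contains $(I+cc^\top)^{1/2}U$, and this matrix has determinant $\sqrt{1+\|c\|^2}\ge\sqrt{9/8}$. □

**Proposition 2** *In Algorithm 1, let $\omega_i^k$ be the weights used to compute $p^k$. Whenever the iterates involved exist,*

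$$\Psi_{k+1}\ge\Psi_k+\frac19\sum_{i\in I_k}\omega_i^k. \tag{4}$$

*Moreover, if $L$ is an integer and $k<2^L$, then*

$$\sum_{i=1}^n\max_{1\le j\le k}\|y_i(p^j)\|^2\le\frac{L^2\Psi_k}{\kappa}. \tag{5}$$

**Proof.** A configuration chosen at a later step is also a configuration at any earlier step, where it costs no more.

Average the configurations of steps $k$ and $k+1$. For $i\in I_k$, use the ellipsoid of Lemma 1 in place of the averaged one. The result is a configuration at step $k$, so

$$\Psi_k\le\tfrac12(\Psi_k+\Psi_{k+1})-\tfrac12\log(9/8)\sum_{i\in I_k}\omega_i^k.$$

This implies (4).

Write $y_i^j=y_i(p^j)$, and put $y_i^0=0$ and $\Psi_0=0$. Optimality at step $j$ and the quadratic term of (3) give

$$\kappa\sum_i\|y_i^{j'}-y_i^j\|^2\le\Psi_{j'}-\Psi_j\qquad(j\le j'). \tag{6}$$

For $j=0$, this follows directly from (3).

We now use the Rademacher-Menshov argument. Each $[0,j]$ with $j\le k$ is a union of at most $L$ consecutive dyadic intervals. By the Cauchy-Schwarz inequality, $\max_j\|y_i^j\|^2$ is at most $L$ times the sum of the squared increments of $y_i$ over all dyadic intervals in $[0,k]$. Sum over $i$. By (6), the intervals of each of the $L$ possible lengths contribute at most $\Psi_k/\kappa$, which proves (5). □

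## 3 The set $S_{\rm e}(A,B)$ and single-block separators

Let $N=2(I+A)^{-1}-I$ and $Q=2(I+B)^{-1}-I$. By Minty's theorem [10], these maps are everywhere defined and nonexpansive, and every nonexpansive self-map of $\mathbb R^m$ arises in this way from a maximal monotone operator. The block structure gives $N=N_1\times\dots\times N_n$.

The change of variables $u=x-w$, $v=x+w$ multiplies distances by $\sqrt2$. It turns $-w\in A(x)$ into $v=N(u)$, and $w\in B(x)$ into $u=Q(v)$. An $\varepsilon$-solution therefore has $\|v-N(u)\|\le2\varepsilon$ and $\|u-Q(v)\|\le2\varepsilon$, whence

$$\|u-Q(N(u))\|\le4\varepsilon. \tag{7}$$

Conversely, if $\|u-Q(N(u))\|\le\sqrt2\,\varepsilon$, then $(u,N(u))$ corresponds to an $\varepsilon$-solution.

In this section and the next, we rescale so that $R=1$ and assume $0<\varepsilon\le1$. Put

$$\tau=\varepsilon/5,\qquad N_0=(1-\tau)Q,\qquad d_0=m.$$

Let $u^*$ be the fixed point of the contraction $N_0\circ N$, and set $v^*=N(u^*)$ and $z^*=(u^*,v^*)$.

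Let $(u^\circ,v^\circ)$ correspond to an element of $S_{\rm e}(A,B)$ of norm at most $1$. Then $\|u^*-u^\circ\|\le(1-\tau)\|u^*-u^\circ\|+\tau\|u^\circ\|$, so $\|u^*-u^\circ\|\le\|u^\circ\|$. It follows that $\|u^*\|\le2\sqrt2$ and $\|v^*\|\le2$. Also $\|u^*-Q(N(u^*))\|=\frac{\tau}{1-\tau}\|u^*\|\le4\tau$. Consequently,

$$\|u-u^*\|\le\tau\quad\Longrightarrow\quad(u,N(u))\text{ corresponds to an $\varepsilon$-solution}. \tag{8}$$

For $z=(u,v)$ and $i\ge1$, let $u_i,v_i$ be the blocks of $u,v$. We treat $N_0$ as one more block by setting $(u_0,v_0)=(v,u)$. Then $v_i^*=N_i(u_i^*)$ for all $i\ge0$, and every $z$ satisfies

$$\sum_{i=0}^n\big(\|u_i\|^2-\|v_i\|^2\big)=0. \tag{9}$$

Give each block an additional scalar coordinate, so that $p_i=(u_i,v_i,t_i)$. Define its *excess* $e_i$ and, for $a\in\mathbb R^{d_i}$, its *separator* $\varphi_{i,a}$ by

$$e_i=\|u_i\|^2-\|v_i\|^2-t_i,\qquad \varphi_{i,a}(p_i)=e_i-\|u_i-a\|^2+\|v_i-N_i(a)\|^2. \tag{10}$$

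The function $\varphi_{i,a}$ is affine, with gradient $(2a,-2N_i(a),-1)$. It is nonpositive at graph points of $N_i$ with zero excess. On the other hand,

$$e_i\ge0\ \text{ and }\ a=u_i\quad\Longrightarrow\quad\varphi_{i,a}(p_i)\ge0. \tag{11}$$

Up to the change of variables, the inequalities $\varphi_{i,a}\le0$ describe the epigraph of the Fitzpatrick function [4]. Adding one separator from each block, with $\sum_it_i=0$, gives four times the separator of [3].

Let $X_i$ be the finite set of points at which $N_i$ has been evaluated. A *certificate* $\pi$ consists of a probability distribution on each of $X_0,\dots,X_n$; compare [12]. With $a$ drawn from the $i$th distribution, put

$$\bar u_i=\mathbb E\,a,\qquad\bar v_i=\mathbb E\,N_i(a),\qquad\Delta_i=\mathbb E\|a-\bar u_i\|^2-\mathbb E\|N_i(a)-\bar v_i\|^2.$$

A nonexpansive map does not increase variance, so $\Delta_i\ge0$. Define

$$g_i(u_i,v_i)=\mathbb E\big[\|u_i-a\|^2-\|v_i-N_i(a)\|^2\big]=\|u_i-\bar u_i\|^2-\|v_i-\bar v_i\|^2+\Delta_i. \tag{12}$$

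Each $g_i$ is nonnegative on the graph of $N_i$. By (9), the function $G_\pi(z)=\sum_{i=0}^ng_i(u_i,v_i)$ is affine. The *center* of $\pi$ is the point $\bar z=(\bar u,\bar v)$ assembled from the means with $i\ge1$.

For $D>0$, write $\gamma(D)=\tau D^2/256$. We say that $\pi$ is *good at radius $D$* if

$$\|\bar z-z^*\|\le D/2,\qquad G_\pi\le16\gamma(D)\ \text{ on }\bar z+DU,\qquad\sum_{i=1}^n\Delta_i\le32\gamma(D). \tag{13}$$

**Lemma 3** *Let $Z$ be a ball of radius $D$ whose center is within $D/2$ of $z^*$. Any certificate $\pi$ with $G_\pi\le\gamma(D)$ on $Z$ is good at radius $D/4$.*

**Proof.** Write $\gamma=\gamma(D)=16\gamma(D/4)$. Since $N_0$ has Lipschitz constant $1-\tau$,

$$\gamma\ge G_\pi(z^*)\ge g_0(v^*,u^*)\ge\tau\,\mathbb E\|a-v^*\|^2,$$

where $a$ is drawn from $X_0$. Thus $\hat z=(\bar v_0,\bar u_0)$ satisfies $\|\hat z-z^*\|^2\le2\gamma/\tau$.

Because $G_\pi(z^*)\ge0$ and $z^*+(D/2)U\subseteq Z$, we have $\|\nabla G_\pi\|\le2\gamma/D$. By (12), $\|\nabla G_\pi\|=2\|\hat z-\bar z\|$. Hence

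$$\|\bar z-z^*\|\le\sqrt{2\gamma/\tau}+\gamma/D\le D/8.$$

In particular $\bar z+(D/4)U\subseteq Z$, so the first two conditions in (13) hold at radius $D/4$. Finally,

$$\gamma\ge G_\pi(\bar z)\ge\sum_{i=1}^n\Delta_i-\|\hat z-\bar z\|^2,$$

and therefore $\sum_{i=1}^n\Delta_i\le\gamma+\gamma^2/D^2\le2\gamma$. □

The next lemma accounts for the appearance of $d-1$ in (2). It shows that a whole ray can be handled at polylogarithmic cost, so that only the directions have to be discretized.

**Lemma 4** *Let $F$ be a nonexpansive self-map of a Euclidean space, and suppose $\|F(a)\|^2\le\|a\|^2+\Delta$ for all $a$. Let $\theta$ be a unit vector, $D>0$, and $L\ge1$ an integer. By $O(L^2)$ evaluations of $F$, one can produce a set $X\subset[0,D]\theta$ of evaluated points with the following property. Suppose that $\|u\|\le D$, that $e,\sigma\ge0$, and that*

$$\|u\|^2-\|v\|^2\le\sigma+e,\qquad e\le\|u-a\|^2-\|v-F(a)\|^2\quad\forall a\in X. \tag{14}$$

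*Then, with $\xi$ the distance from $u$ to the ray $[0,\infty)\theta$,*

$$e\le2\xi^2+2^{-9}(\sigma+\Delta)+2^{-L}D^2. \tag{15}$$

**Proof.** Put $\eta=2^{-L}D$, and define

$$\chi(r)=r-\|F(r\theta)\|,\qquad\psi(r)=\eta+\max\{0,\chi(r)\}.$$

Both functions are nondecreasing, and $\eta\le\psi\le2^{L+1}\eta$ on $[0,D]$. Starting from $[0,D]$, bisect intervals repeatedly. An interval $[r_1,r_2]$ of length $l$ is left undivided if $l=\eta$, or if

$$l\le2^{-10}r_1\quad\text{and}\quad\psi(r_2)\le2\psi(r_1-l). \tag{16}$$

For each interval examined, evaluate $F$ at $r_1\theta$ and $r_2\theta$, and also at $(r_1-l)\theta$ if $r_1\ge l$.

At any one depth, at most $2^{10}$ intervals violate the first condition in (16). The intervals $[r_1-l,r_2]$ of that depth fall into two nonoverlapping families, so at most $2(L+1)$ violate the second condition. The depth is at most $L$, so there are $O(L^2)$ evaluations.

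Now let $r\theta$ be the point of the ray nearest to $u$. If $r=0$, then (14) with $a=0$ gives $e\le\xi^2$. Otherwise $u-r\theta\perp\theta$, and $r$ lies in some final interval $[r_1,r_2]$. Average the inequalities (14) for $r_1\theta$ and $r_2\theta$, with weights chosen so that these points have mean $r\theta$. This gives

$$e\le\xi^2+\tfrac14\big(l^2-\|F(r_2\theta)-F(r_1\theta)\|^2\big)\le\xi^2+\tfrac l2\big(\chi(r_2)-\chi(r_1)\big). \tag{17}$$

If $l=\eta$, the first inequality already implies (15).

Suppose instead that (16) holds, and put $r_0=r_1-l$. Since $e\ge0$ and $r-r_0\ge l$, (14) gives

$$\|v\|\le\|F(r_0\theta)\|+\|u-r_0\theta\|\le r-\chi(r_0)+\frac{\xi^2}{2l}.$$

The first inequality in (14) implies $r-\|v\|\le(\sigma+e)/r_1$. Combining these two bounds with (16), we obtain

$$\chi(r_2)\le\eta+2\max\{0,\chi(r_0)\}\le\eta+\frac{2(\sigma+e)}{r_1}+\frac{\xi^2}{l}.$$

The hypothesis on $F$ gives $-\chi(r_1)\le\Delta/(2r_1)$. Substitution into (17) yields

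$$e\le\tfrac32\xi^2+2^{-10}(\sigma+e+\Delta)+\tfrac12D\eta,$$

and (15) follows. □

## 4 A splitting method for block diagonal operators

Fix a sufficiently large absolute constant $C_0$, and set

$$L=\lceil C_0\log(m/\tau)\rceil,\qquad h=3\tau^{1/(d+1)},\qquad\kappa=12dL^3h^2,\qquad M=400/\tau,\qquad\bar\rho=10M^2.$$

For $i\ge1$, choose a set $\Theta_i$ of at most $2d\tau^{-\alpha}$ unit vectors such that every $u\in\mathbb R^{d_i}$ is within $h\|u\|$ of one of the rays they generate. If $h\ge1$, one vector suffices. If $h<1$, take a maximal $h$-separated subset of the sphere. The balls of radius $h/2$ around its points have disjoint interiors and lie in the shell with radii $1\pm h/2$. Comparing volumes bounds its size by $2d(1+2/h)^{d-1}\le2d\tau^{-\alpha}$.

The current samples define

$$K_i=\{p_i\in\bar\rho\,U\mid\varphi_{i,a}(p_i)\le0\ \ \forall a\in X_i\},\qquad f_i(z)=\min_{a\in X_i}\big(\|u_i-a\|^2-\|v_i-N_i(a)\|^2\big).$$

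Note that $f=\sum_{i=0}^nf_i$ equals $\min_\pi G_\pi$.

**Algorithm 2 (Splitting with single-block separators)** *Given:*

- *The resolvents of $A$ and $B$, the block sizes, and the constants above*
- *The initial samples $X_i=\{0\}$ for $i\ge1$ and $X_0=\{N(0)\}$, their unique certificate $\pi$, and $D=200/\tau$.*

*While $D>2\tau$, perform the following stage:*

1. *Let $\bar z=(\bar u,\bar v)$ be the center of $\pi$, let $Z=\bar z+DU$, and let $\gamma=\gamma(D)$. For every $i\ge1$ and $\theta\in\Theta_i$, apply Lemma 4 to $F(a)=N_i(\bar u_i+a)-\bar v_i$, and add $\bar u_i+X$ to $X_i$. Set $\omega_0=\gamma/m$ and $\omega_i=\gamma/n$ for $i\ge1$.*

2. *If $\max_Zf\le\gamma$, replace $\pi$ by a certificate with $G_\pi\le\gamma$ on $Z$, replace $D$ by $D/4$, and end the stage.*

3. *Otherwise find a cheapest configuration, with $y_i(p)=u_i-\bar u_i$ and*
$$P=\Big\{p\ \Big|\ (u,v)\in Z,\ \ (u_0,v_0)=(v,u),\ \ \sum_{i=0}^nt_i=-\gamma/2\Big\}.$$
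*At its point $p$, take the first of the following actions that applies, and return to step 2.*

   *(a) If $\omega_i<h^2\|u_i-\bar u_i\|^2$ for some $i\ge1$, double one such $\omega_i$.*

   *(b) If $e_0\ge0$, evaluate $N_0(u_0)$ and add $u_0$ to $X_0$.*

   *(c) Evaluate $N(u)$ and add $u_i$ to $X_i$ for all $i\ge1$.*

*On termination, return the pair $(x,w)$ corresponding to $(\bar u,N(\bar u))$, where $(\bar u,\bar v)$ is the center of the last certificate.*

Lemma 4 applies in step 1, with $\Delta=\Delta_i$, because $g_i\ge0$ on the graph of $N_i$. All blocks are sampled simultaneously in that step, since one evaluation of $N$ supplies one value of every $N_i$. The certificate in step 2 exists by the minimax theorem.

We first analyze a single stage and then add up the stages.

**Proposition 5** *Suppose that the present stage of Algorithm 2 and all earlier stages began with certificates good at their radii. Then the present stage is well defined. It ends after $O(dL^3\tau^{-\alpha})$ evaluations of $N$ and $O(mdL^3\tau^{-\alpha})$ executions of step 3.*

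**Proof.** Step 1 uses $O(dL^2\tau^{-\alpha})$ evaluations of $N$. The executions of step 3 form an instance of Algorithm 1, with $\nu_i=2d_i+1$. By (9), the last constraint defining $P$ says that

$$\sum_{i=0}^ne_i=\gamma/2. \tag{18}$$

We first exhibit a configuration whenever step 3 is reached. By (13), every point of $Z$ is within $300/\tau$ of $z^*$. Likewise, every $a\in X_i$ is within $300/\tau$ of $u_i^*$, and $N_i(a)$ is within that distance of $v_i^*$. All these vectors therefore have norm at most $M$, and $|f_i|\le4M^2$ on $Z$.

Since the test in step 2 failed, some $z\in Z$ has $f(z)>\gamma$. Choose the $t_i$ so that

$$e_i=f_i(z)-\frac{f(z)-\gamma/2}{n+1}.$$

Then (18) holds, $|t_i|\le9M^2$, and every stored separator is at most $-\gamma/(4n)$ at this point. The separators have gradients of norm at most $3M$. Hence $E_i=\rho I$ with $\rho=\gamma/(12nM)$ gives a configuration. As $\gamma\ge\tau^3/64$, we have $\log(\bar\rho/\rho)\le L$ when $C_0$ is large. At the $k$th execution of step 3, therefore,

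$$\Psi_k\le\kappa D^2+L\sum_{i=0}^n\nu_i\omega_i^k. \tag{19}$$

Next we bound the weights. For $i\ge1$, rule (a) ensures $\omega_i^k\le\gamma/n+2h^2\max_{j\le k}\|y_i(p^j)\|^2$. Also $\nu_0\omega_0\le3\gamma$, and $\nu_i\le3d$ for $i\ge1$. If $k<2^L$, then (5) and (19) give

$$\Psi_k\le\kappa D^2+6dL\gamma+\frac{6dL^3h^2}{\kappa}\Psi_k.$$

The last coefficient equals $1/2$. Using $D^2=256\gamma/\tau$ and $h^2/\tau=9\tau^{-\alpha}$, we conclude that

$$\Psi_k/\gamma=O(dL^3\tau^{-\alpha})\qquad(k<2^L). \tag{20}$$

It remains to show that each action makes progress. Take $C_0$ large enough that $2^L\ge5000n/\tau$. A weight is doubled only while it is below $h^2D^2\le9D^2$, so action (a) occurs at most $nL$ times. By (11) and (4), action (b) raises the optimal cost by at least $\gamma/(9m)$.

Consider action (c), and let $J=\{i\ge1\mid e_i\ge0\}$. Since $e_0<0$, (18) gives $\sum_{i\in J}e_i\ge\gamma/2$. Put $\sigma_i=g_i(u_i,v_i)-e_i$, where the $g_i$ belong to the certificate $\pi$ with which the stage began. Each $-\sigma_i$ is an average of stored separators at $p_i\in K_i$, so $\sigma_i\ge0$. By (13),

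$$\sum_{i=0}^n\sigma_i=G_\pi(z)-\gamma/2\le16\gamma.$$

For $i\in J$, formula (12) and the inclusion $p_i\in K_i$ show that (14) holds for $u_i-\bar u_i$, $v_i-\bar v_i$, $e_i$ and $\sigma_i$. Apply (15) with the nearest ray of $\Theta_i$. Because action (a) was not taken, $\xi^2\le h^2\|u_i-\bar u_i\|^2\le\omega_i$. Summing over $J$ and using (13), we get

$$\frac\gamma2\le2\sum_{i\in J}\omega_i+2^{-9}\cdot48\gamma+n2^{-L}D^2\le2\sum_{i\in J}\omega_i+\frac\gamma4.$$

Thus $\sum_{i\in J}\omega_i\ge\gamma/8$. By (11) and (4), action (c) raises the optimal cost by at least $\gamma/72$.

Among the first $k<2^L$ executions, there are consequently at most $1+72\Psi_k/\gamma$ of type (c) and at most $1+9m\Psi_k/\gamma$ of type (b). By (20),

$$k=O(mdL^3\tau^{-\alpha})=O(m^2L^3/\tau),$$

with a constant that does not depend on $C_0$. For large $C_0$, this bound is smaller than $2^L-1$. The stage therefore ends before execution $2^L-1$, and the stated counts follow. □

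**Proposition 6** *Let $A$ and $B$ be as in (1). Suppose that $S_{\rm e}(A,B)$ has an element of norm at most a given $R$, and let $0<\varepsilon\le R$. Then Algorithm 2, applied after rescaling, returns an $\varepsilon$-solution using*

$$O\!\left(d\,\Big(\frac R\varepsilon\Big)^{\frac{d-1}{d+1}}\log^4\frac{2mR}{\varepsilon}\right) \tag{21}$$

*evaluations of $(I+A)^{-1}$. The number of evaluations of $(I+B)^{-1}$ and the number of auxiliary convex programs are bounded by $m$ times (21). The implied constants are absolute.*

**Proof.** The initial certificate has center $(0,N(0))$, which is within $4$ of $z^*$, and all its $\Delta_i$ vanish. With $b=N_0(N(0))$, we have $\|b\|\le2\|u^*\|\le6$. On the initial ball,

$$G_\pi(z)=2\langle u,b\rangle-\|b\|^2\le12D\le16\gamma(D),$$

because $D=200/\tau$. So this certificate is good.

By induction, using Proposition 5 and Lemma 3, every stage ends and produces a certificate that is good at the next radius. After $O(L)$ stages we have $D\le2\tau$, so $\|\bar u-u^*\|\le\tau$ and (8) applies. The counts are those of Proposition 5, multiplied by $O(L)$. □

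## 5 A matching lower bound

We now give the method more power. It knows $B$ completely, and it may use randomness and unlimited computation. It learns about $A$ through *sweeps*. In a sweep, it evaluates $(I+\Lambda_iA_i)^{-1}$ at one point for $i=1,\dots,n$, in that order. Each point, and each symmetric positive definite matrix $\Lambda_i$, may depend on all earlier replies. An evaluation of $(I+\lambda A)^{-1}$ is a special case of a sweep.

**Proposition 7** *Let $d\ge2$ and $T\ge1$ be integers, and suppose*

$$0<\varepsilon\le2^{-37}R\,T^{-\frac{d+1}{d-1}}.$$

*Then there exist $n\le(R/\varepsilon)^3$, a maximal monotone $B$ on $\mathbb R^{nd}$, and a distribution on finitely many maximal monotone operators $A$ with $n$ blocks of size $d$, with the following properties. Each $S_{\rm e}(A,B)$ has an element of norm $R$. Every method that uses at most $T$ sweeps returns an $\varepsilon$-solution with probability less than $1/4$.*

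The proof occupies the rest of this section. As in pointer chasing [13] and in Nemirovski's parallel lower bound [11], the solution is a chain whose links must be discovered in order. Here the chain has to be stored in blocks of dimension $d$, while the coupling remains monotone and is fixed in advance.

Let $s$ be the power of two in $[512T,1024T)$. For this section, redefine

$$k=32T,\qquad h=\tfrac12s^{-1/(d-1)},\qquad\tau=\frac{h^2}{80k}.$$

Let $q$ be the power of two in $[40k/h^2,80k/h^2)$, and put $n=kq^2$. Then $q\ge s\ge512$ and $n\le\tau^{-3}$. Since $h^2\ge2^{-22}T^{-2/(d-1)}$, the hypothesis gives

$$\varepsilon\le\tau R/12. \tag{22}$$

In particular, $n\le(R/\varepsilon)^3$. By rescaling, we may assume $R=\sqrt{kq}$.

### 5.1 A block that reveals one coefficient per evaluation

A spherical cap of angular radius $2h\le1$ has normalized measure at most $(2h)^{d-1}=1/s$. A maximal set of unit vectors in $\mathbb R^d$ with pairwise angles at least $2h$ therefore has at least $s$ members. Choose $s$ of them, denoted $\theta_t$, and index them by a subset $\Sigma$ of the field $\mathbb F_q$.

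For coefficients $c\in[-1,1]^\Sigma$, unit vectors $\theta$ and $r\ge0$, define

$$\phi(\theta)=\sum_{t\in\Sigma}c_t\max\{0,h-\angle(\theta,\theta_t)\},\qquad F_c(r\theta)=r\big(\cos\phi(\theta),\sin\phi(\theta),0,\dots,0\big).$$

The open caps of radius $h$ about the $\theta_t$ are disjoint, so $|\phi(\theta)-\phi(\theta')|\le\angle(\theta,\theta')$. Thus $F_c$ preserves norms and does not increase angles, and so it is nonexpansive. Let $A_c$ be the maximal monotone operator with $2(I+A_c)^{-1}-I=F_c$.

**Lemma 8** *For each point $z\in\mathbb R^d$ and symmetric positive definite $\Lambda$, there is an index $t$, depending only on $z$ and $\Lambda$, such that $(I+\Lambda A_c)^{-1}(z)$ depends on $c$ only through $c_t$.*

**Proof.** The resolvent value is $\frac12(u+F_c(u))$, where $u=u(c)$ solves

$$u=(I+\Lambda)^{-1}\big(2z-(I-\Lambda)F_c(u)\big).$$

The right side is a contraction, uniformly in $c$. Hence $u(c)$ is unique and continuous in $c$.

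Consider the disjoint open cones over the caps of radius $h$. Outside their union, $F_c$ does not depend on $c$. If some $u(c)$ lies there, uniqueness shows that the reply is the same for all $c$. Otherwise, since $[-1,1]^\Sigma$ is connected, all the points $u(c)$ lie in one cone, say that of $\theta_t$. On this cone $F_c$ depends only on $c_t$, and uniqueness again gives the claim. □

### 5.2 The coupling and the random operator

Index the blocks by $(j,\xi,\eta)\in\{1,\dots,k\}\times\mathbb F_q\times\mathbb F_q$, and call $j$ the *layer*. Number the blocks so that a sweep visits the layers in decreasing order.

Let $\mathcal L$ be the set of the $qs$ lines $\eta=t\xi+b$ with $t\in\Sigma$ and $b\in\mathbb F_q$. Distinct lines share at most one point. Since $\log_2|\mathcal L|\le2\log_2q\le q/16$, Lemma 10 in Appendix A provides a set $\mathcal C$ of binary words, with coordinates indexed by $\mathbb F_q$, and a map $\delta:\mathcal C\to\mathcal L$ such that:

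- Distinct words of $\mathcal C$ differ in more than $q/16$ places.
- The fibers of $\delta$ have equal size, and any $q/16$ bits of a uniformly chosen word from any one fiber are independent and unbiased.

Fix a line $\ell_1$. A sequence $\beta=(\beta_1,\dots,\beta_k)\in\mathcal C^k$ determines lines $\ell_{j+1}=\delta(\beta_j)$. It also determines vectors $u(\beta)$ and $v(\beta)$ as follows. If $(\xi,\eta)$ lies on $\ell_j$, and this line has slope $t$, their blocks $(j,\xi,\eta)$ are respectively

$$\theta_t\qquad\text{and}\qquad\big(\cos h,\ (-1)^{\beta_j(\xi)}\sin h,\ 0,\dots,0\big).$$

All other blocks vanish. Both vectors have norm $R$.

Take $\beta\ne\beta'$, and examine $\|v(\beta)-v(\beta')\|^2-\|u(\beta)-u(\beta')\|^2$ layer by layer.

- In the first layer where the words differ, the lines agree. This layer contributes at least $(q/16)\cdot4\sin^2h\ge qh^2/5$.
- Any other layer with equal lines contributes a nonnegative amount.
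- In a layer with different lines, a block on only one of the lines contributes zero. There is at most one common block, and it contributes at least $-4$.

The total is at least $qh^2/5-4k\ge qh^2/10$. Since $\|v(\beta)-v(\beta')\|^2\le4kq$, it follows that

$$\|u(\beta)-u(\beta')\|\le(1-\tau)\|v(\beta)-v(\beta')\|.$$

Kirszbraun's theorem [7] says that a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant. We obtain a $(1-\tau)$-Lipschitz map $Q$ with $Q(v(\beta))=u(\beta)$ for every $\beta$. Let $B$ be the corresponding maximal monotone operator.

To define $A$, draw independent uniform permutations $\pi_1,\dots,\pi_k$ of $\mathcal L$. Then, independently for each $j$ and $\ell$, draw a word $\beta_{j,\ell}$ uniformly from $\delta^{-1}(\pi_j(\ell))$. The block $(j,\xi,\eta)$ of $A$ is $A_c$, where

$$c_t=(-1)^{\beta_{j,\ell}(\xi)},\qquad\ell\text{ the line of slope $t$ through }(\xi,\eta).$$

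The *true path* is defined by $\ell_{j+1}=\pi_j(\ell_j)$. Its words $\beta=(\beta_{j,\ell_j})_j$ satisfy $N(u(\beta))=v(\beta)$. Hence $(u(\beta),v(\beta))$ corresponds to an element of $S_{\rm e}(A,B)$ of norm $R$. The map $Q\circ N$ has Lipschitz constant $1-\tau$, so by (7) and (22) every $\varepsilon$-solution satisfies

$$\|u-u(\beta)\|\le4\varepsilon/\tau\le R/3. \tag{23}$$

### 5.3 Completion of the proof

We may fix the random bits of the method. By Lemma 8, we may regard each block evaluation as a request for one bit of one word $\beta_{j,\ell}$.

Call a line of layer $j$ *open* once more than $q/16$ distinct bits of its word have been requested. At that moment, reveal the whole word, and with it $\pi_j(\ell)$. Each layer receives at most $q^2T$ requests, so it has at most $16qT\le|\mathcal L|/32$ open lines.

By the second property of $\mathcal C$, a given history has the same probability under all permutations that agree with it on the open lines. Conditioned on the history, the $\pi_j$ are therefore independent and uniform, subject to their values on open lines. Call a line of layer $j+1$ *free* if it is not the image of an open line of layer $j$. There are always at least $31|\mathcal L|/32$ free lines, and the image of any unopened line is uniformly distributed among them.

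Let $Y$ be the largest integer such that $\ell_1,\dots,\ell_Y$ are all open in their layers, with $Y=0$ initially. It increases only when $\ell_j$ is opened for $j=Y+1$. Call this event an *advance*. Because the layers are visited in decreasing order, each sweep has at most one advance.

At an advance in layer $j$, the number $Y$ increases by one, plus the length of the chain of already open lines that begins at $\ell_{j+1}$. The chains beginning at different free lines of layer $j+1$ are disjoint. If they contain $W$ open lines altogether, the conditional expectation of the extra increase is at most $32W/(31|\mathcal L|)$.

No open line is counted in $W$ at two different advances. Indeed, a line counted at the advance in layer $j$ lies on an open chain that starts in layer $j+1$. No later member of that chain is free, so the line cannot lie on a chain that starts from a free line in a later layer. The numbers $W$ thus sum to at most $k|\mathcal L|/32$. After $T$ sweeps,

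$$\mathbb E\,Y\le T+k/31\le k/15,\qquad\text{so}\qquad\Pr[Y\ge k/2]\le2/15.$$

Suppose that the final history has $Y<k/2$, and put $j=Y+1$. Condition also on all permutations except $\pi_j$. There remain at least $31|\mathcal L|/32$ equally likely values of $\ell_{j+1}$. Each determines the true path, and hence $u(\beta)$. Any two of these paths differ in all of the $k-j\ge k/2$ later layers. Each such layer adds at least $2(q-1)\ge q$ to the squared distance between the corresponding vectors $u(\beta)$.

These vectors are therefore at least $R/\sqrt2>2R/3$ apart. The output is determined by the history, so it satisfies (23) for at most one of them. The probability of success is at most

$$\frac2{15}+\frac{32}{31|\mathcal L|}<\frac14.$$

This proves Proposition 7. □

## 6 Reformulations and special cases

The additional evaluations for $B$ in Proposition 6 require no oracle when $B$ is the normal cone of a known subspace $V$, since its resolvent is then the projection onto $V$. Spingarn's product space formulation [18] puts two common problems in this form.

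### 6.1 Sums of many operators

Consider

$$0\in\sum_{i=1}^nW_i^\top A_i(W_iy),$$

where the $W_i$ are known matrices with at most $d$ rows. Let $V$ be the range of $y\mapsto(W_1y,\dots,W_ny)$, and let $B$ be its normal cone operator. Then $S_{\rm e}(A,B)$ consists of the pairs $(x,w)$ with $x_i=W_iy$ for some $y$, with $-w_i\in A_i(x_i)$, and with $\sum_iW_i^\top w_i=0$.

If one such pair has norm at most $R$, then (21) bounds the number of parallel rounds, each of which evaluates every $(I+A_i)^{-1}$ once. The entries of the matrices affect this bound only through $R$. For scalar monotone relations, the number of rounds is $O(\log^4(2nR/\varepsilon))$.

### 6.2 Two different block structures

In alternating direction problems, both operators are block diagonal, but with respect to different decompositions of the space. In this case the bound (21) applies to both resolvents.

**Corollary 9** *Let $A$ and $B$ be maximal monotone on $\mathbb R^m$. Suppose that each is block diagonal, with blocks of size at most $d$, in its own known orthonormal basis. If $S_{\rm e}(A,B)$ has an element of norm at most a given $R$, and $0<\varepsilon\le R$, then an $\varepsilon$-solution can be found with the number of evaluations of each resolvent bounded by (21).*

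**Proof.** Apply Proposition 6, with tolerance $\varepsilon/2$, to $A\times B$ and the normal cone operator of $V=\{(x,x)\mid x\in\mathbb R^m\}$. If $(x,w)\in S_{\rm e}(A,B)$, then $((x,x),(w,-w))$ is an extended solution of this problem, so the radius $\sqrt2R$ may be used.

Project the output onto $V\times V^\perp$. This moves it by at most $\varepsilon/2$ and produces a point of the form $((x,x),(w,-w))$. Then $((x,x),(-w,w))$ is within $\varepsilon$ of $\operatorname{Gph}(A\times B)$, so $(x,w)$ is an $\varepsilon$-solution. □

## A A technical result on binary codes

Section 5.2 needs words that are far apart, but whose meaning cannot be read from a small fraction of their bits. The construction is the coset coding of Ozarow and Wyner [14], combined with the usual random choice of a linear code.

**Lemma 10** *Let $q\ge512$ be a multiple of $16$, and let $b\le q/16$ be a positive integer. There are a subspace $\mathcal C\subseteq\mathbb F_2^q$ and a linear surjection $\delta:\mathcal C\to\mathbb F_2^b$ with the following properties. Distinct words of $\mathcal C$ differ in more than $q/16$ places. Any $q/16$ coordinates of a uniformly chosen element of any fiber of $\delta$ are independent and unbiased.*

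**Proof.** Call a word *light* if it has at most $q/16$ nonzero entries. The binary entropy of $1/16$ is less than $3/8$, so there are at most $2^{3q/8}$ light words.

Choose independent uniform binary matrices $H$ and $H'$, of sizes $(q/2)\times q$ and $b\times q$. The probability that $\ker H$ contains a nonzero light word is at most $2^{3q/8-q/2}$. The probability that some nontrivial combination of the rows of $H$ and $H'$ is light is at most $2^{q/2+b}\,2^{3q/8-q}\le2^{-q/16}$. We can therefore fix matrices for which neither event occurs.

Put $\mathcal C=\ker H$ and $\delta(\beta)=H'\beta$. The distance property is immediate. The rows of $H$ and $H'$, together with any $q/16$ distinct coordinate vectors, are linearly independent. Hence $\delta(\beta)$ and the corresponding $q/16$ coordinates of $\beta$ are jointly uniform when $\beta$ is uniform on $\mathcal C$. This proves surjectivity and the second property. □
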